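\documentclass{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\lev}{\mathrm{lev}}

\title{Truthful Sponsored Search Auctions with Unknown Markovian Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Markovian model of sponsored search, a user reads the ads from
the top, and each ad affects whether she reads on. Aggarwal, Feldman,
Muthukrishnan and P\'al gave an efficient truthful auction for known
parameters and left their estimation open. The search engine sees
clicks, but not where the user stopped. Moreover, optimizing for
estimated parameters can destroy truthfulness, however small the error.

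We show that the parameters need not be known. Suppose that $n$
advertisers with values in $[0,1]$ bid once for $k$ slots, which are
shown to $T$ independent users. We give an auction that is exactly
truthful in expectation for every value of the parameters. Its expected
welfare and revenue fall short of those of the VCG auction with known
parameters by $\mathrm{poly}(n,k)\cdot\tO(\sqrt T)$. Continuation
probabilities may depend arbitrarily on the ad and the slot, and no
probability has to be bounded away from $0$ or $1$.

For users with $d$ hidden states and slot-independent parameters, we
obtain the same guarantees with loss $(nk)^{O(d)}T^{2/3}$. Among welfare
bounds polynomial in $n$ and $k$, the exponent $1/2$, and the exponent
$2/3$ for fixed $d\ge2$, are optimal even without incentive constraints.
Our auctions pay occasional large rebates, and these two take
exponential time. For the original model we also give a polynomial-time
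auction with loss $\mathrm{poly}(n,k)\cdot\tO(T^{3/4})$.
\end{abstract}

\section{Introduction}

A search engine that sells ad positions must predict which ads on a page
will be clicked. Aggarwal, Feldman, Muthukrishnan and P\'al~\cite{AFMP},
and independently Kempe and Mahdian~\cite{KM}, based this prediction on
a model of the user. She reads the ads in order, clicks on ad $j$ with
probability $p_j$, and moves past it with probability $q_j$. If these
numbers are known, the most valuable page can be found quickly, and
Vickrey--Clarke--Groves (VCG) prices make the auction truthful.

The first open issue raised in the conclusion of~\cite{AFMP} is how the
engine is to obtain these numbers, especially the $q_j$. It has to learn
them from the same users whose clicks it is selling. There are three
difficulties.
\begin{itemize}
\item A user who ignores an ad looks the same as one who never reached it.
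\item There are about $n^k$ pages, and their click rates are nonlinear
in the parameters.
\item Truthfulness requires that a higher bid never bring fewer clicks.
An arbitrarily small estimation error can break this property
(Example~\ref{ex:plugin}). Furthermore, experiments are cheap only on
nearly optimal pages, so the bids must be allowed to influence the data.
\end{itemize}
Gatti, Lazaric, Rocco and Trov\`o~\cite{GLRT} showed that, when the $q_j$
are unknown, truthfulness for every realization of the clicks forces
regret linear in the number $T$ of users. They asked whether
truthfulness in expectation allows anything better. We answer this for
bids that are submitted once, with the optimal exponent of $T$ for
welfare.

\paragraph{Selling While Learning}
Our main result (Theorem~\ref{thm:main}) is an auction that starts with
no knowledge of the parameters. Its regret against VCG with known
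parameters is $\mathrm{poly}(n,k)\cdot\tO(\sqrt T)$, in both welfare and
revenue. Bidding one's value exactly maximizes expected utility, even
for an advertiser who knows the parameters and the other bids. The
result allows a separate continuation probability for each ad in each
slot, an extension proposed in~\cite{AFMP}. The exponent $1/2$ for
welfare cannot be improved even with one slot and no
incentives~\cite{ACFS}.

\paragraph{Exact Monotonicity from Inexact Data}
We define an ideal lottery in terms of the {\em true} click rates, and
use the data only to draw from it. The lottery picks a short list of
pages, which we call a portfolio. It favors portfolios that have high
welfare and that are informative about other pages. Informativeness is
measured without reference to the bids, so the lottery is monotone.

Showing one portfolio provides enough data to draw the next from a more
selective lottery. This step needs estimates, for exponentially many
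pages, that are both accurate and essentially unbiased. A linear
approximation of the model is accurate but biased. Experiments chosen
independently of the bids are essentially unbiased but too noisy at the
price we can afford. We combine the two so that the first-order noise
cancels and no bias is introduced. Although the data depend on the bids,
the distribution of each portfolio is then almost exactly the ideal one.

\paragraph{Hidden States}
A second extension proposed in~\cite{AFMP} gives the user further states.
With $d$ hidden states we obtain a truthful auction with regret
$(nk)^{O(d)}T^{2/3}$ (Theorem~\ref{thm:hidden}). Two states already rule
out a smaller exponent with a polynomial coefficient, even if the values
are public (Theorem~\ref{thm:lower}).

\bigskip
Thus, in both classes, truthfulness in expectation does not change the
exponent of the welfare regret. These are statements about information
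and incentives. The two auctions take exponential time, and the
polynomial factors are large. For the original model,
Theorem~\ref{thm:fast} gives polynomial time with the weaker exponent
$3/4$. As in~\cite{BKS}, all our auctions occasionally pay large rebates.

\subsection{Related Work}

For one slot, deterministic auctions that are truthful for every click
realization have regret of order $T^{2/3}$~\cite{BSS,DK}. Babaioff,
Kleinberg and Slivkins~\cite{BKS} reached $\tO(\sqrt T)$ welfare regret by
randomizing, and our prices are a variant of theirs. The closest work for
several slots is~\cite{GLRT}. It gives $\tO(T^{2/3})$ bounds when only
the $p_j$ are unknown, or when continuation depends only on the slot.
That paper allows bids to change between rounds, which we do not. We know
of no earlier truthful auction with sublinear regret for unknown
ad-dependent continuation probabilities. Cascade models have also been
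learned without incentives~\cite{KSWA,CLY}, and~\cite{JGC} studies
truthful approximation for slot-dependent parameters.

We use several known ideas. Lotteries with probabilities exponential in
welfare are truthfully implementable~\cite{HK}. Dughmi, Hartline,
Kleinberg and Niazadeh~\cite{DHKN} showed how to draw from them using
unbiased samples, and our rejection step adapts their Bernoulli race.
Determinants as a measure of information come from optimal
design~\cite{KW}; see~\cite{AK,FGMZ} for their use in bandit problems.
Exploring first and then treating the problem as nearly linear appears
in~\cite{JWWN}. Our correction of the estimates is a control variate.

Theorem~\ref{thm:delete} is a quantitative form, without repeated
letters, of the classical fact that short words determine a probabilistic
automaton~\cite{Paz}. Kwon et al.~\cite{KECM} use short experiments to
learn a hidden state that never changes. Chen et al.~\cite{CWXMB} prove a
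$T^{2/3}$ lower bound for partially observed decision processes, which
also rests on information being costly.

\subsection{Outline}

Section~\ref{sec:model} gives the models and reduces pricing to
allocation. Section~\ref{sec:props} develops the estimates, and
Section~\ref{sec:auction} uses them to prove the main result.
Section~\ref{sec:hidden} treats hidden states, and
Section~\ref{sec:conclusions} lists open questions.

\section{Markov Users with Unknown Parameters}
\label{sec:model}

There are $n\ge2$ bidders, each with one ad, and $k\le n$ slots. A
{\em page} is a sequence of at most $k$ distinct ads, possibly empty, so
there are at most $(n+1)^k$ pages. Let $c_j(x)$ be the probability that
ad $j$ is clicked on page $x$. It is zero if $j$ is absent. Otherwise it
depends only on $j$ and the sequence $u$ of ads above it, and we also
write it as $c(u,j)$. We consider three classes of users.
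\begin{itemize}
\item A {\em basic user}~\cite{AFMP} has $c(u,j)=p_j\prod_{i\in u}q_i$.

\item For a {\em user with $D$ contexts}, a known map $\sigma$ assigns one
of $D$ contexts to each nonempty page $u$ with fewer than $k$ ads. The
context determines the length of $u$. Context $r$ has continuation
probability $q_r$, and
\[
c(u,j)=p_j\prod_{t=1}^{|u|}q_{\sigma(u_1,\dots,u_t)}.
\]
Taking $\sigma(u)$ to be the length and last ad of $u$ gives $D\le nk$.
This case includes basic users and arbitrary dependence of continuation
on the ad and the slot.

\item A {\em user with $d$ hidden states} has an initial distribution
$\pi$ on the states. Ad $j$ has a column vector $p_j\in[0,1]^d$ and a
nonnegative $d\times d$ matrix $Q_j$ with row sums at most one. Here
$c(u,j)=\pi Q_{u_1}\cdots Q_{u_{|u|}}p_j$.
\end{itemize}
The engine knows the class but none of the probabilities. It serves
$T\ge2$ independent users with the same parameters, one at a time, and
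sees only their clicks. The clicks of one user may be correlated.

Bidder $j$ has value $v_j\in[0,1]$ per click and submits one bid
$b_j\in[0,1]$ at the start. We call an auction {\em truthful} if, for all
parameters and all other bids, bidding $v_j$ maximizes her expected value
minus payment. The expectation is over the clicks and the auction's coins.

Write $W_b(x)=\sum_j b_jc_j(x)$ and $W^*(b)=\max_xW_b(x)$. With known
parameters, VCG has welfare $W^*(v)$ and revenue
\[
W^*(v)-\sum_j\bigl(W^*(v)-W^*(0,v_{-j})\bigr)
\]
per user.\footnote{Removing ad $j$, instead of setting its bid to zero,
gives the same revenue for basic users and no more revenue in general.}
The {\em welfare regret} and {\em revenue regret} are the amounts by which
an auction's expected totals, under truthful bidding, fall short of $T$
times these quantities. The notation $\tO$ hides fixed powers of
$\log(nT)$.

\subsection{Monotone Rules and Prices}

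In a truthful auction, expected clicks must be nondecreasing in one's
bid~\cite{Mye}. The best page for an estimated model need not have this
property.

\begin{example}
\label{ex:plugin}
Take a basic user, two slots, and three ads with $p_j=1$. For a small
$\epsilon>0$, let the true continuation probabilities be
$(\frac12-\epsilon,\frac12,0)$ and the estimates be
$(\frac12+\epsilon,\frac12,0)$. Let $b_1=\frac12-\frac34\epsilon$ and
$b_2=\frac12$. As $b_3$ rises through $\frac34$, the estimated optimum
changes from $(2,3)$ to $(1,3)$. The click rate of bidder $3$ falls from
$\frac12$ to $\frac12-\epsilon$.
\end{example}

A {\em rule} takes bids on the grid $\{0,1/T,\dots,1\}$ and chooses the
pages adaptively. Let $X_j(b)$ be the expected total clicks on ad $j$, and
let $\lfloor z\rfloor$ denote rounding down to the grid. The rule has
{\em error $\rho$} if, for all parameters, all grid bids and all $j$:
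\begin{itemize}
\item[(R1)] $X_j(b)$ is nondecreasing in $b_j$;
\item[(R2)] $\sum_i b_iX_i(b)\ge TW^*(b)-\rho$;
\item[(R3)] $\int_0^{b_j}X_j(\lfloor z\rfloor,b_{-j})\,dz
\le T\bigl(W^*(b)-W^*(0,b_{-j})\bigr)+\rho$.
\end{itemize}

\begin{theorem}
\label{thm:prices}
A rule with error $\rho$ yields a truthful auction with welfare regret at
most $\rho'=\rho+3nk\sqrt T$ and revenue regret at most $(n+1)\rho'$.
Prices per click lie between $-\sqrt T$ and the bid, and expected payments
are nonnegative.
\end{theorem}

\begin{proof}
Let $\mu=1/\lceil\sqrt T\rceil$. Independently replace each bid, with
probability $\mu$, by a uniform number in $[0,1]$. Round down and run the
rule. A bidder whose bid was not replaced pays $b_j$ per click. If it was
replaced by a smaller number, she receives $(1-\mu)/\mu$ per click.
Otherwise she pays nothing.

Let $Y_j(z)$ be her expected clicks when the number entered for her is
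$z$. This is nondecreasing by (R1). Her expected utility is
\[
(1-\mu)\Bigl((v_j-b_j)Y_j(b_j)+\int_0^{b_j}Y_j\Bigr)+\mu v_j\int_0^1Y_j,
\]
which is maximized at $b_j=v_j$. Her expected payment is
$(1-\mu)(b_jY_j(b_j)-\int_0^{b_j}Y_j)\ge0$.

Rounding changes the welfare of a page by at most $k/T$, and some bid is
replaced with probability at most $n\mu$. So (R2) gives the welfare bound.
Likewise, by (R3), truthful utility is at most
$T(W^*(v)-W^*(0,v_{-j}))+\rho+k+1+n\mu T$. Revenue is welfare minus the sum
of the utilities.
\end{proof}

\section{Properties of Click Estimates}
\label{sec:props}

In this section the user has $D$ contexts. For a sufficiently large
absolute constant $C$, put
\[
m=n+D,\quad h=2m,\quad L=\lceil Ck\ln T\rceil,\quad
M=\lceil12k^2\sqrt T\rceil,\quad \iota=L/M,\quad \tau=100L/\sqrt T.
\]
Thus $\tau\ge1200k^2\iota$. We assume $h\le T$ and $M+1\le T$, as will be
the case whenever the auction uses these results.

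To {\em measure} the page $(u,j)$, show it to $M$ new users and count the
clicks $Y$ on $j$. With $c=c(u,j)$, call the measurement {\em accurate} if
$|Y/M-c|\le\sqrt{2c\iota}+\iota$. By Bernstein's inequality, this fails
with probability at most $2e^{-L}$. An accurate measurement satisfies
\begin{gather}
Y/M\ge\tau\ \Rightarrow\ c\ge\tau/2,\qquad
Y/M<\tau\ \Rightarrow\ c\le2\tau,\label{eq:threshold}\\
c\ge\tau/2\ \Rightarrow\ \text{both }\frac YM\text{ and }\frac{Y+1}{M+1}
\text{ are within }2\sqrt{c\iota}\text{ of }c.\label{eq:relative}
\end{gather}

\subsection{A Pilot Experiment}

The {\em pilot} finds a page on which each relevant parameter is about as
visible as it can be. It does not use the bids.

First measure each ad alone, and let $\hat p_j=Y/M$. Call $j$ {\em live}
if $\hat p_j\ge\tau$. Then process the contexts in order of length,
keeping or discarding each. A {\em candidate} for context $r$ is a page
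$(u,j)$ such that $\sigma(u)=r$, ad $j$ is live, and the contexts of all
shorter nonempty prefixes of $u$ were kept. If there is no candidate,
discard $r$.

Otherwise, write $u^-$ for $u$ without its last ad. Choose the candidate
with the largest estimate of $c(u^-,j)$, obtained by multiplying the
estimates already made. Measure $(u,j)$ and $(u^-,j)$, obtaining counts
$Y$ and $Y^-$. Discard $r$ if $Y/M<\tau$. Otherwise keep it and set
\begin{equation}
\label{eq:ratio}
\hat q_r=\frac YM\cdot\frac{M+1}{Y^-+1}.
\end{equation}

A page is {\em admissible} if the contexts of all its nonempty proper
prefixes were kept. Each live ad $j$ on an admissible page, with the ads
$u$ above it, forms a {\em placement} $a=(u,j)$. Its rate $c(a)$ is a
product of at most $k$ distinct parameters. Let $\hat c(a)$ be the product
of their pilot estimates. Define $g_a\in\mathbb R^m$ to be $\hat c(a)$ in
the coordinates of these parameters and zero elsewhere. Finally, put
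\[
\bar W_b(x)=\sum_{j\text{ live}}b_jc_j(x),\qquad
\bar W^*(b)=\max_{x\text{ admissible}}\bar W_b(x).
\]

A {\em sketch} repeats, with new users, the measurements for the live ads
and kept contexts. It uses the same pages and formulas, and estimates
$c(a)$ by the product $\tilde c(a)$ of the new estimates. The pilot and
each sketch take at most $2mM$ users.

Until the proof of Theorem~\ref{thm:main}, we condition on a pilot whose
measurements were all accurate. The next theorem says that a sketch is
essentially unbiased, and that its error is nearly linear in the known
vectors $g_a$.

\begin{theorem}
\label{thm:sketch}
For all bids, $W^*(b)-4k\tau\le\bar W^*(b)\le W^*(b)$. Every placement
satisfies
\[
\|g_a\|_2^2\le2k,\qquad 0\le\tilde c(a)\le T^k,\qquad
|\E\tilde c(a)-c(a)|\le ke^{-L}.
\]
If the measurements of a sketch are accurate, there is $z\in\mathbb R^m$
with $\|z\|_\infty\le1/4$ such that, for all placements,
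\begin{equation}
\label{eq:linear}
|\tilde c(a)-c(a)-g_a\cdot z|\le\tau.
\end{equation}
\end{theorem}

\begin{proof}
For a live ad $f$ let $w_f=p_f$. For a kept context $f$ let $w_f$ be the
rate of its chosen candidate. By~\eqref{eq:threshold}, $w_f\ge\tau/2$.
Since $c(u^-,j)\ge c(u,j)$, it follows from~\eqref{eq:relative} that
accurate measurements estimate parameter $f$ with relative error at most
\[
\delta_f=6\sqrt{\iota/w_f}\le1/(4k).
\]
A product of at most $k$ estimates is therefore between $3/4$ and $4/3$
times the true product. This bounds $\|g_a\|_2$. Since
$c(u,j)=q_rc(u^-,j)$ for every candidate for $r$, it also shows that
\begin{equation}
\label{eq:witness}
\text{no candidate has more than twice the rate of the chosen candidate.}
\end{equation}

If an optimal page is not admissible, cut it after its first prefix $u$
with a discarded context. For each live ad $j$ that is cut off, $(u,j)$ was
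a candidate. By~\eqref{eq:threshold} and~\eqref{eq:witness}, that ad had
click rate at most $4\tau$. Ads that are not live have rate at most
$2\tau$. This proves the bounds on $\bar W^*$.

If $Y^-$ is binomial with parameters $M$ and $c$, then
\[
\E\,\frac{M+1}{Y^-+1}=\frac{1-(1-c)^{M+1}}c.
\]
For $c\ge\tau/2$, the relative bias is at most $e^{-L}$. The factors of
$\tilde c(a)$ are independent and at most $M+1$, which gives the bounds on
its mean and size.

Let $z_f$ be the relative error of the sketch for parameter $f$, and zero
for unused parameters. Fix a placement $a$, and let $s\le1/4$ be the sum of
$\delta_f$ over its factors. Each factor has $c(a)\le2w_f$, by
\eqref{eq:witness} applied to the corresponding prefix, or by
$c(u,j)\le p_j$. Hence $c(a)s^2\le72k^2\iota$. Taking sums over the factors
of $a$, we have
\[
\Bigl|\tilde c(a)-c(a)-c(a)\sum_fz_f\Bigr|\le c(a)(e^s-1-s)\le c(a)s^2,
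\qquad |\hat c(a)-c(a)|\le2c(a)s.
\]
So the left side of~\eqref{eq:linear} is at most
$3c(a)s^2\le216k^2\iota\le\tau$.
\end{proof}

\subsection{Portfolios}

A {\em portfolio} $y=(y_1,\dots,y_h)$ is a list of admissible pages, not
necessarily distinct. We write $a\in y$ for its at most $hk$ placements,
counted with multiplicity. For $\lambda\ge0$, define
\[
V(y)=I+T^2\sum_{a\in y}g_ag_a^\top,\qquad
\Phi_\lambda(y)=\lambda\sum_{s=1}^h\bar W_b(y_s)+\ln\det V(y).
\]
The determinant does not depend on the bids. By bounding the trace of
$V(y)$, we get
\[
0\le\ln\det V(y)\le\Lambda-1,\qquad\text{where }\Lambda=1+m\ln(1+4k^2T^2).
\]
Call $y$ {\em $\lambda$-good} if $\Phi_\lambda(y)\ge\max\Phi_\lambda-1$. Put
$\lev(a)=T^2g_a^\top V(y)^{-1}g_a$. We say that $y$ {\em covers} a
placement if $\lev(a)\le16$, and covers a page if it covers all its
placements. Let $\gap(x)=\bar W^*(b)-\bar W_b(x)$.

\begin{theorem}
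\label{thm:cover}
A $\lambda$-good portfolio satisfies $\lambda\sum_s\gap(y_s)\le\Lambda$.
It covers every admissible page $x$ with $\lambda\,\gap(x)\le1$.
\end{theorem}

\begin{proof}
The first statement follows by comparison with $h$ copies of a best
admissible page.

For the second, note that
$\sum_{a\in y}\lev(a)=\mathrm{tr}(I-V(y)^{-1})\le m$. Since $h=2m$, some
page $y_s$ contributes at most $1/2$ to this sum. Removing it multiplies
the determinant by $\det(I-B)$, for a positive semidefinite $B$ of trace at
most $1/2$. This factor is at least $1/2$. Inserting $x$ then multiplies
the determinant by at least $1+\lev(a)$, for any placement $a$ of $x$.
Since $y$ is $\lambda$-good,
\[
\ln\frac{1+\lev(a)}2-\lambda\,\gap(x)\le1.
\]
Thus $\lev(a)<2e^2<16$.
\end{proof}

\subsection{Correcting a Sketch}

A {\em batch of size $N$} for $y$ consists of a new sketch and $N$
displays of each page $y_s$. Let $f_{a'}$ be the click frequency of
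$a'\in y$ in these displays. For a covered placement $a$, the batch
estimates $c(a)$ by
\[
\check c(a)=\tilde c(a)+\sum_{a'\in y}\alpha_{a'}
\bigl(f_{a'}-\tilde c(a')\bigr),\qquad
\alpha_{a'}=T^2g_{a'}^\top V(y)^{-1}g_a.
\]

\begin{theorem}
\label{thm:batch}
Every covered placement has $|\check c(a)|\le5T^{k+1}$ and
$|\E\check c(a)-c(a)|\le5T^2e^{-L}$. With probability at least
$1-4T^2e^{-L}$, all covered placements satisfy
\begin{equation}
\label{eq:batch}
|\check c(a)-c(a)|\le6\sqrt{hk}\,\bigl(\tau+\sqrt{L/N}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $r=g_a-\sum_{a'}\alpha_{a'}g_{a'}$. The definition of $V(y)$ gives
$r=V(y)^{-1}g_a$ and
\[
\|\alpha\|_2^2+T^2\|r\|_2^2=\lev(a)\le16.
\]
So $\|\alpha\|_1\le4\sqrt{hk}\le4T$ and $\|r\|_2\le4/T$. The first two
bounds now follow from Theorem~\ref{thm:sketch}.

Except with probability $2(2m+hk)e^{-L}\le4T^2e^{-L}$, the sketch is
accurate and, by Hoeffding's inequality, each $f_{a'}$ is within
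$\sqrt{L/N}$ of $c(a')$. Substituting~\eqref{eq:linear} then gives
\[
|\check c(a)-c(a)|\le|r\cdot z|+(1+\|\alpha\|_1)\tau+\|\alpha\|_1\sqrt{L/N}.
\]
Finally, $|r\cdot z|\le\sqrt m/T\le\sqrt{hk}\,\tau$.
\end{proof}

\section{Choosing the Pages}
\label{sec:auction}

Put $\beta=hk\ln(n+1)+L$ and $\kappa=12\beta(hk)^{3/2}$. The {\em ideal
lottery} $\nu_\lambda$ chooses portfolio $y$ with probability proportional
to $e^{\beta\Phi_\lambda(y)}$. There are at most $e^{\beta-L}$ portfolios,
so its choice is $\lambda$-good except with probability $e^{-L}$. The
engine knows $\nu_0$. For $\lambda>0$, the lottery depends on the unknown
click rates.

\subsection{Drawing from the Ideal Lottery}

\begin{theorem}
\label{thm:draw}
Let $y$ be $\lambda$-good. Suppose that $\lambda'>0$ and $N$ satisfy
\[
\lambda'\ge\Lambda\lambda,\qquad \kappa\lambda'\tau\le1,\qquad
N\ge L(\kappa\lambda')^2.
\]
From $500L$ batches of size $N$ for $y$, the engine can draw a portfolio
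whose distribution, averaged over the batches, is within total variation
distance $O(T^{k+4}e^{-L})$ of $\nu_{\lambda'}$.
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the set of portfolios whose pages are all covered by
$y$. The engine knows this set. By Theorem~\ref{thm:cover}, each page $x$ of
a $\lambda'$-good portfolio has
$\lambda\,\gap(x)\le\lambda\Lambda/\lambda'\le1$, and so is covered. Hence
$\nu_{\lambda'}(\mathcal C)\ge1-e^{-L}$.

Batch $t$ gives an estimate $S_t(y')$ of $S(y')=\beta\Phi_{\lambda'}(y')$
for all $y'\in\mathcal C$, by substituting $\check c$ for $c$. When
\eqref{eq:batch} holds,
\[
|S_t(y')-S(y')|\le\tfrac12\kappa\lambda'\bigl(\tau+\sqrt{L/N}\bigr)\le1.
\]
Set aside batch $0$. For $t\ge1$, let $U_t(y')$ be the number
$(2+S_t(y')-S_0(y'))/4$, clipped to $[0,1]$. Repeat the following trial
until it accepts.
\begin{enumerate}
\item Draw $y'\in\mathcal C$ with probability proportional to $e^{S_0(y')}$.
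\item Draw an independent Poisson variable $J$ with mean $4$.
\item Take $J$ unused batches, and accept with probability equal to the
product of their values $U_t(y')$.
\end{enumerate}
If the batches run out, return $y$. (Also return $y$ if $\mathcal C$ is
empty, which can happen only when the hypotheses fail.)

Condition on batch $0$ satisfying~\eqref{eq:batch}, and suppose first that
the supply of batches is unlimited. Clipping occurs only if batch $t$
violates~\eqref{eq:batch}. Since $\beta\lambda'hk\le1/\tau\le T$, we always
have $|S_t-S_0|\le10T^{k+2}$. By Theorem~\ref{thm:batch}, the mean
$u(y')=\E U_t(y')$ therefore satisfies
\[
4u(y')=2+S(y')-S_0(y')\pm O(T^{k+4}e^{-L}).
\]
A proposed $y'$ is accepted with probability $\E[u(y')^J]=e^{4u(y')-4}$.
Thus the output is $y'\in\mathcal C$ with probability proportional to
$\exp(S(y')\pm O(T^{k+4}e^{-L}))$, as required.

It remains to bound the number of batches. A trial with $J=0$ accepts, so
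more than $55L$ trials are needed with probability at most
$(1-e^{-4})^{55L}\le e^{-L}$. The sum of $55L$ copies of $J$ is Poisson
with mean $220L$, and exceeds $440L$ with probability at most $e^{-L}$.
\end{proof}

\subsection{An Auction with Square-Root Regret}

\begin{theorem}
\label{thm:main}
For users with $D$ contexts, there is a truthful auction with welfare
regret
\[
\tO\bigl((k(n+D))^{7/2}\sqrt T\bigr)
\]
and revenue regret $\tO\bigl(n(k(n+D))^{7/2}\sqrt T\bigr)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:prices}, it suffices to give a rule with error
$\tO((km)^{7/2}\sqrt T)$. Set
\[
\lambda_0=0,\qquad
\lambda_F=\frac{\sqrt T}{100L\kappa\sqrt{h\Lambda}},\qquad
\lambda_\ell=\Lambda^{\ell-F}\lambda_F\quad(1\le\ell\le F),
\]
where $F=O(\log T)$ is the least positive integer for which
$\kappa\lambda_1\le1$. Note that $\kappa\lambda_F\tau\le1$. The rule is as
follows.
\begin{enumerate}
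\item For each $j$, show one user ad $j$ alone with probability $b_j$, and
the empty page otherwise.
\item Run the pilot, and draw $y^0$ from $\nu_0$.
\item In phase $\ell=0,\dots,F-1$, run $500L$ batches for $y^\ell$ of size
$N_\ell=\lceil L(\kappa\lambda_{\ell+1})^2\rceil$. Draw $y^{\ell+1}$ by the
procedure of Theorem~\ref{thm:draw}.
\item In phase $F$, show each remaining user a uniformly chosen page of
$y^F$.
\end{enumerate}
Pad the pilot and each sketch to $2mM$ users with empty pages. The whole
schedule is then fixed in advance. The pages shown in the pilot and the
sketches do not depend on the bids.

Let $H$ count the users in step 1, the pilot, all sketches, phase $0$, and
those due to rounding up the $N_\ell$. Then $H=\tO(k^3m\sqrt T)$. The number
of other users before phase $F$ is at most
\[
\sum_{\ell=1}^{F-1}500L^2h(\kappa\lambda_{\ell+1})^2\le\frac T{10\Lambda}.
\]
So the schedule fits if $H\le T/2$, and in that case $h\le T$ and
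$M+1\le T$. If $H>T/2$, we instead show only empty pages, with error at most
$kT\le2kH$.

Given an accurate pilot, Theorem~\ref{thm:draw} and induction show that the
distribution of $y^\ell$ is within $O(\ell T^{k+4}e^{-L})$ of
$\nu_{\lambda_\ell}$. Indeed, if it is within $\zeta$ at one phase, then
$y^\ell$ is $\lambda_\ell$-good except with probability $\zeta+e^{-L}$, and
the next batches are new. The pilot is inaccurate with probability at most
$4me^{-L}$. For large enough $C$, this probability plus the distance in any
one phase plus $e^{-L}$ is at most $T^{-3}$.

\begin{claim}
The rule satisfies (R1).
\end{claim}

\begin{proof}
Fix an accurate pilot. For $\ell\ge1$, define the convex function
\[
\Psi_\ell(b)=\frac1{\beta h\lambda_\ell}
\ln\sum_ye^{\beta\Phi_{\lambda_\ell}(y)}.
\]
If $j$ is live, its click rate on a random page of an ideal portfolio is
$\partial\Psi_\ell/\partial b_j$, which is nondecreasing in $b_j$. If $j$ is
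not live, or $\ell=0$, the ideal lottery does not depend on $b_j$.

No page gives ad $j$ a click rate above $p_j$. Averaging over the pilot, we
conclude that $X_j(b)-b_jp_j$ is within $T\cdot T^{-3}p_j$ of a
nondecreasing function of $b_j$. Raising $b_j$ by one grid step therefore
changes $X_j$ by at least $p_j/T-2p_j/T^2\ge0$.
\end{proof}

We turn to (R2) and (R3). By Theorems~\ref{thm:sketch} and~\ref{thm:cover},
a $\lambda_\ell$-good portfolio loses at most
$4k\tau+\Lambda/(h\lambda_\ell)$ welfare per user. Also,
\[
\bar W^*(b)\le\Psi_\ell(b)\le\bar W^*(b)+\frac\Lambda{h\lambda_\ell}.
\]
So the integral of the ideal click rate of a live ad, as its bid goes from
$0$ to $b_j$, is
\[
\Psi_\ell(b)-\Psi_\ell(0,b_{-j})\le
W^*(b)-W^*(0,b_{-j})+4k\tau+\frac\Lambda{h\lambda_\ell}.
\]
Rounding the bid down can only reduce this integral. For an ad that is not
live, the integral is at most $2\tau$. Hence (R2) and (R3) both hold with
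\begin{align*}
\rho&=k(H+1)+4k\tau T+\frac{T\Lambda}{h\lambda_F}
+\sum_{\ell=1}^{F-1}500L^2h(\kappa\lambda_{\ell+1})^2
\frac\Lambda{h\lambda_\ell}\\
&\le k(H+1)+400kL\sqrt T+110L\kappa\Lambda^{3/2}h^{-1/2}\sqrt T.
\end{align*}
Since $L=\tO(k)$, $\Lambda=\tO(m)$, $\kappa=\tO((km)^{5/2})$ and $k\le m$,
this is $\tO((km)^{7/2}\sqrt T)$.
\end{proof}

\subsection{A Polynomial-Time Auction for Basic Users}

The preceding rule enumerates portfolios. For basic users we can instead
call the algorithm of~\cite{AFMP}, which finds an optimal page for given
parameters in $O(n\log n+nk)$ time. We then repair the defect in
Example~\ref{ex:plugin} by giving each ad extra displays.

\begin{theorem}
\label{thm:fast}
For basic users, there is a polynomial-time truthful auction with welfare
regret $\tO(nk^3T^{3/4})$ and revenue regret $\tO(n^2k^3T^{3/4})$.
\end{theorem}

\begin{proof}
Keep $L$, but now take $\epsilon=T^{-1/4}$, $M=\lceil T^{3/4}\rceil$,
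$\iota=L/M$ and $\tau=1200k^2L\epsilon$. Statements~\eqref{eq:threshold}
and~\eqref{eq:relative} still hold. Let $T'=T-8nM$. If $T'<0$, show only
empty pages.

Otherwise, perform step 1 above and determine the live ads. If there are at
least two, estimate $q_i$ twice independently for each live $i$. Use
\eqref{eq:ratio} on the pages $(i,j)$ and $(j)$, with another live ad $j$.
Call the first estimate, clipped to $[0,1]$, $\hat q_i$, and the second
$\tilde q_i$. With accurate measurements, every estimate for a live ad has
additive error at most $\epsilon/(4k)$. A product of at most $k$ estimates
then has error at most $\epsilon/3$.

Compute the best page of live ads for $(\hat p,\hat q,b)$, and show it to
$T'$ users. Let $R_j$, $\hat R_j$ and $\tilde R_j$ be the products of $q$,
$\hat q$ and $\tilde q$ over the ads above $j$, all taken as zero if $j$ is
absent. For each live $j$, take $2M$ more users. Show each of them ad $j$
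alone with probability
\[
\frac12+\frac{T'(\hat R_j-\tilde R_j)}{2M},
\]
clipped to $[0,1]$. All remaining pages are empty.

Accurate measurements cause no clipping. As in Theorem~\ref{thm:sketch},
$\tilde R_j\le T^k$, and its bias is at most $ke^{-L}$ when the live ads were
measured accurately. So $R_j$ and $\tilde R_j$ cancel in expectation. Up to
a term independent of the bids and an error of at most $p_j/T^2$,
\[
X_j(b)=b_jp_j+p_jT'\,\E\hat R_j.
\]
With the estimates fixed, $\hat p_j\hat R_j$ is a subgradient in $b_j$ of the
estimated optimal welfare, which is convex. So $\hat R_j$ is nondecreasing
in $b_j$, and (R1) follows as before.

Deleting ads that are not live costs at most $2k\tau$ per user, since for a
basic user deletion does not hurt the other ads. Estimation changes the
welfare of a page by at most $k\epsilon$. This gives (R2), and integrating
the subgradient gives (R3), with
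$\rho=O(nkM+kT(\tau+\epsilon))=\tO(nk^3T^{3/4})$.
\end{proof}

\section{Users with Hidden States}
\label{sec:hidden}

With hidden states, the parameters need not be identifiable. We work
directly with click rates, and first show that short pages control all
pages. Since an ad cannot appear twice, the short pages must be obtained by
deletion alone.

\subsection{Short Pages Control Long Pages}

\begin{theorem}
\label{thm:delete}
Let $A_1,\dots,A_t$ be linear maps of norm at most one on an
$s$-dimensional real normed space, acting on the right. For
$S\subseteq\{1,\dots,t\}$, let $A_S$ be their product over $S$ in increasing
order. For every vector $w$, there are coefficients $\gamma_S$ with
\[
wA_1\cdots A_t=\sum_{|S|<s}\gamma_S\,wA_S,\qquad
\sum_S|\gamma_S|\le\sum_{i<s}7^i\binom ti.
\]
\end{theorem}

\begin{proof}
Assume $w\ne0$.Let $\mathcal H(r,i)$ be the convex hull of the vectors $\pm wA_S$ with
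$S\subseteq\{1,\dots,r\}$ and $|S|\le i$. Call $y$ {\em $(r,i)$-cheap} if it
lies in a subspace $U$ of dimension $i+1$ whose ball of radius $\|y\|$ is
contained in $7^i\mathcal H(r,i)$. The vector $w$ is $(0,0)$-cheap.

\begin{claim}
If $y$ is $(r,i)$-cheap, then $yA_{r+1}=y_1+y_2$, where $y_1$ is
$(r+1,i)$-cheap and $y_2$ is zero or $(r+1,i+1)$-cheap.
\end{claim}

\begin{proof}
Put $y'=yA_{r+1}$. Let $y_1$ be a closest point to $y'$ in the ball of $U$ of
radius $\|y'\|\le\|y\|$. It is $(r+1,i)$-cheap. The remainder $y_2=y'-y_1$
has norm at most $\|y\|$ and lies in $2\cdot7^i\mathcal H(r+1,i+1)$.

Let $\eta$ be the distance from $y'$ to $U$, which is also the distance from
$y_2$ to $U$. A closest point of $U$ has norm at most $\|y'\|+\eta$, so it
is within $\eta$ of the ball. Hence $\|y_2\|\le2\eta$.

If $y_2\ne0$, adjoin it to $U$. Suppose that $u\in U$ and
$\|u+\alpha y_2\|\le\|y_2\|$. Then $|\alpha|\eta\le2\eta$, so $|\alpha|\le2$
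and $\|u\|\le3\|y\|$. Therefore
$u+\alpha y_2\in(3+4)7^i\mathcal H(r+1,i+1)$.
\end{proof}

Applying the claim $t$ times writes $wA_1\cdots A_t$ as a sum of cheap
vectors, with at most $\binom ti$ of type $(t,i)$. By dimension, there are
none with $i\ge s$.
\end{proof}

\subsection{The Optimal Exponent}

\begin{theorem}
\label{thm:hidden}
For users with $d$ hidden states, there is a truthful auction with welfare
and revenue regret $(nk)^{O(d)}T^{2/3}$.
\end{theorem}

\begin{proof}
Call a nonempty page {\em short} if it has at most $2d$ ads, and let
$P\le(n+1)^{2d}$ be the number of short pages. Set
\[
K=2(7k)^{2d-1},\quad B=(PKT)^{2/3},\quad N=\lceil B/P\rceil,\quad
\lambda=\frac{4N^2}{TK^2}.
\]
Note that $\min(P,T)\le B$. If $T<2PN$, then $T\le4B$, and empty pages have
error $O(kB)$. Otherwise $PN\le2B$, and we proceed in three stages.

First show each short page to $N$ users. Among the short pages ending in
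$j$, let $\eta_j$ be the largest error in the observed click frequency of
$j$, and let $\mu_j$ be the sum of its true rates. Summing variances gives
$\E\eta_j^2\le\mu_j/N$.

For each $j$, choose a $d$-state model that minimizes the largest deviation
from these frequencies, and let $\hat c_j$ be its prediction for $j$. It is
within $2\eta_j$ of the truth on short pages. Apply
Theorem~\ref{thm:delete} in $\mathbb R^{2d}$, with the $\ell_1$ norm, to the
vector $(\pi,-\hat\pi)$ and the matrices $\mathrm{diag}(Q_i,\hat Q_i)$ of
the ads above $j$. Multiplying by the column $(p_j;\hat p_j)$ gives
\begin{equation}
\label{eq:hidden}
|\hat c_j(x)-c_j(x)|\le K\eta_j\quad\text{for every page }x.
\end{equation}

In the second stage, take $N$ more users for each short page. Show each of
them that page with probability equal to the bid of its last ad, and the
empty page otherwise. In the third stage, show each of the remaining $T'$
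users a page $x$ drawn with probability proportional to
$\exp(\lambda\sum_jb_j\hat c_j(x))$.

Under this last distribution, \eqref{eq:hidden} gives
\[
\mathrm{Cov}(c_j,\hat c_j)
=\tfrac14\mathrm{Var}(c_j+\hat c_j)-\tfrac14\mathrm{Var}(c_j-\hat c_j)
\ge-\tfrac14K^2\eta_j^2.
\]
So (R1) follows from
\[
\frac{\partial X_j}{\partial b_j}
=N\mu_j+T'\lambda\,\E\,\mathrm{Cov}(c_j,\hat c_j)
\ge N\mu_j-\frac{T\lambda K^2\mu_j}{4N}=0.
\]

Let $\Psi(b)=\lambda^{-1}\ln\sum_x\exp(\lambda\sum_jb_j\hat c_j(x))$. Its
partial derivatives are the estimated click rates of the third stage. Both
$\Psi$ and the estimated welfare of that stage are within
$k\ln(n+1)/\lambda$ of the estimated optimum. Also,
$\E\max_j\eta_j\le\sqrt{P/N}$. Using~\eqref{eq:hidden}, and integrating
$\partial\Psi/\partial b_j$, we get (R2) and (R3) with
\[
\rho=2kPN+\frac{Tk\ln(n+1)}\lambda+3kKT\sqrt{P/N}=O(kB\log n).
\]
Theorem~\ref{thm:prices} completes the proof.
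\end{proof}

The change of exponent is not caused by incentives.

\begin{theorem}
\label{thm:lower}
For $T\ge4$, let $k=\lceil\log_2T\rceil+1$ and $n=2k-1$. There are public
values for which every algorithm has welfare regret at least $T^{2/3}/16$
on some user with two hidden states.
\end{theorem}

\begin{proof}
There are $k-1$ pairs of ordinary ads. Each has value $1/2$, is always
clicked when read, and never ends the visit. A string $z\in\{0,1\}^{k-1}$
marks one ad of each pair as safe. The user starts in a good state, and an
unsafe ad moves her permanently to a bad state. One special ad has value $1$
and ends the visit. It is clicked with probability $1/2+\Delta$ in the good
state and $1/2$ in the bad state, where $\Delta=T^{-1/3}/8$. The {\em null}
user has $1/2$ in both states.

A page is a {\em probe} if the special ad is above slot $k$. It is
{\em correct for $z$} if the special ad follows exactly the $k-1$ safe ads.
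Every probe loses at least $1/2$. So we may assume that the expected number
of probes against the null user is at most $T^{2/3}$.

Since $2^{k-1}\ge T$, some $z$ has at most one correct page in expectation
against the null user. Only probes and correct pages distinguish user $z$
from the null user. Each contributes at most $4\Delta^2$ to the relative
entropy of the null history with respect to the history under $z$. The
total is at most $4\Delta^2(T^{2/3}+1)\le1/8$. By Pinsker's inequality, the
two histories are within total variation distance $1/4$.

Against user $z$, the expected number of correct pages is thus at most
$1+T/4\le T/2$. Every other page loses at least $\Delta$.
\end{proof}

Here $n$ and $k$ are logarithmic in $T$. So for fixed $d\ge2$, no welfare
bound $\mathrm{poly}(n,k)\,T^\alpha$ with $\alpha<2/3$ is possible.

\section{Concluding Remarks}
\label{sec:conclusions}

A search engine can learn a Markovian user from clicks while running an
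auction that is exactly truthful in expectation. With polynomial dependence
on the numbers of ads and slots, the optimal exponent of the welfare regret
is $1/2$ for users with polynomially many known contexts. It is $2/3$ for
any fixed number $d\ge2$ of hidden states.

The main question left open is whether truthful square-root regret can be
achieved in polynomial time for basic users. The sorted and nested
structure of optimal pages found in~\cite{AFMP} may help in drawing
portfolios. We have also made no attempt to optimize the dependence on $n$
and $k$. Finally, it would be useful to remove the rebates, to allow bids to
change over time, and to treat layouts in which the user's reading order is
itself unknown.

\end{document}
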